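# Inner Set Inequalities and a Min-Max Theorem for Directed Multiterminal Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a graph with integer capacities and $k$ terminals, the *maximum integer multiterminal flow* problem (MaxIMTF) asks for as many flow units as possible between distinct terminals. In undirected graphs, its optimum is determined by the capacities and one inequality for each terminal-free vertex set. We ask what such inequalities compute in directed graphs. We let the flow units ignore the directions, but allow a terminal-free set to be visited only as often as its entering and leaving capacities permit. We prove that this linear program always has an integer optimal solution, and we give a min-max formula and a polynomial-time algorithm. It follows that, once its capacities are doubled, every digraph carries an *integer* multiterminal flow at least as large as its original minimum multiterminal cut. This was known for fractional flows, and the factor 2 is best possible. Without doubling, we show that the worst ratio of minimum cut to maximum integer flow is exactly 3 in planar digraphs. We also determine it for every surface and every number of lonely terminals.

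## 1 Introduction

With one source and one sink, a maximum integer flow has the same value as a minimum cut. With more terminals the two values separate, and one would like to know by how much. Let $G=(V,E)$ be a graph with integer capacities $c$, and let $T\subseteq V$ be a set of $k\ge2$ *terminals*. In MaxIMTF, one routes as many flow units as possible, each from a terminal to a different one. In the *minimum multiterminal cut problem* (MinMTC), one deletes edges of least total capacity so that no terminal can reach another. We write $\nu(c)$ and $\tau(c)$ for the two optima, and $\nu^*(c)$ for the maximum value of a fractional flow.

The undirected flow problem is well understood. Call a vertex, or a vertex set, *inner* if it avoids $T$. A flow unit crosses the boundary of an inner set an even number of times, so a boundary of odd capacity cannot be saturated. Bentz [2] calls the resulting constraints *inner odd set inequalities* and relates them to trees and to inner eulerian graphs. Keijsper et al. [13] deduce from Mader's theorem that these constraints make the linear programming optimum equal to $\nu(c)$.

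In directed graphs, MaxIMTF is $\mathcal{NP}$-hard for $k=2$ [2], although it is tractable when every inner vertex has equal entering and leaving capacities [4, 10]. Garg et al. [6] prove that $\tau\le 2\log_2 k\cdot\nu$. Bentz [2] calls a terminal *lonely* if some directed cycle contains it and no other terminal. With $k_L$ the number of lonely terminals, he lowers the factor to $2\log_2(k_L+2)$, and shows that $\tau=\nu$ when $k_L=0$.

The closest earlier result is due to Naor and Zosin [14], who prove that $\tau\le2\nu^*$ by means of another relaxation of multiterminal flows. Chekuri and Madan [3] give a short proof. They also show that the factor 2 is tight, and that the denominator of $\nu^*$ is unbounded even for $k=2$. Splitting the terminals at random into sources and sinks gives $\nu^*\le4\nu$, so these results yield $\tau\le8\nu$.

The directed and the polyhedral parts of [2] are independent of each other, and our question comes from joining them. An inner set also constrains a directed flow, since each visit consumes one entering arc and one leaving arc. *What is computed if these inequalities are all that we retain of the directions?* To our knowledge, this has not been considered before.

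We first show that the resulting linear program has an integer optimal solution and obeys an exact min-max formula (Section 2). We then derive the chain
$$\tau(c)\;\le\;\beta(c)\;\le\;\nu(2c),$$
where $\beta(c)$ is the optimum of the program. Thus the theorem of Naor and Zosin holds with half-integer flows (Section 3). Next we return to the original capacities. For $n\ge 1$, put
$$\rho(n)=4-\frac{2}{\lceil n/2\rceil}.$$
We prove that $\tau\le3\nu$ in planar digraphs, that $\tau\le\rho(\chi)\,\nu$ on a surface of chromatic number $\chi$, and that $\tau\le\rho(k_L)\,\nu$ whenever $k_L\ge1$ (Section 4). Finally, we show that each of these three bounds is attained (Section 5).

From now on, $G$ is a loopless digraph, possibly with parallel arcs, and $c$ is a nonnegative integer vector. For $X\subseteq V$, the arcs leaving and entering $X$ form $\delta^+(X)$ and $\delta^-(X)$, and their union is $\delta(X)$. For a function $f$ on the arcs, we put
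$$\partial f(X)=f(\delta^+(X))-f(\delta^-(X))=\sum_{v\in X}\partial f(v).$$
We write $b=\partial c$ for the imbalance of the capacities.

## 2 Polyhedral Results for the Directed Case

A *$T$-path* is a path of the underlying undirected graph whose ends are distinct terminals and whose other vertices are inner. It may traverse arcs in either direction. A *weighting* $x$ gives each $T$-path $P$ a weight $x_P\ge0$. Its *value* is $|x|=\sum_P x_P$, and its *load* on an arc $e$ is $x(e)=\sum_{P\ni e}x_P$.

**Definition 1.** *A weighting $x$ is* admissible *if $x(e)\le c(e)$ for every arc $e$, and every inner set $X$ satisfies the* inner set inequality
$$x(\delta(X))\le 2\min\{c(\delta^+(X)),\,c(\delta^-(X))\}=c(\delta(X))-|b(X)|. \tag{1}$$
*The maximum value of an admissible weighting is denoted by $\beta(c)$.*

Every directed multiterminal flow is admissible, once its paths are shortened to $T$-paths.

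We now describe the dual objects. Order the set $L=T\cup\{\bot,\top\}$ by $\bot<t<\top$ for all $t\in T$, distinct terminals being incomparable. A *labelling* is a map $\varphi:V\to L$ that fixes every terminal. One may read $\bot$, $t$ and $\top$ as "reached by no terminal", "by $t$ only" and "by several terminals", a distinction that also underlies the rounding in [3]. Put
$$D(p,q)=\begin{cases}0&\text{if }p\le q,\\ 2&\text{if }(p,q)=(\top,\bot),\\ 1&\text{otherwise,}\end{cases}
\qquad
\operatorname{cost}(\varphi)=\sum_{e=(u,v)\in E}c(e)\,D(\varphi(u),\varphi(v)).$$

**Theorem 1.** *In a digraph with integer capacities, $\beta(c)$ equals the minimum cost of a labelling and is attained by an integer admissible weighting. Such a weighting and an optimal labelling can be found in polynomial time.*

The minimization alone is a directed 0-extension problem on a modular lattice, and such problems are tractable by Hirai and Mizutani [8]. Our applications depend on the integer weighting. We obtain it from the following theorem on undirected graphs. Let $d$ be the distance in the complete bipartite graph $K_{2,k}$ with sides $\{\bot,\top\}$ and $T$.

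**Theorem 2 (Karzanov and Manoussakis [12]; see also [11]).** *Let $U$ be an undirected graph with integer capacities $w$ and with $L\subseteq V(U)$. Assume that the total capacity at each vertex outside $L$ is even. Give a path joining $p,q\in L$ the profit $d(p,q)$. Then the maximum profit of an integer packing of such paths equals the minimum of*
$$\sum_{uv\in E(U)}w(uv)\,d(\varphi(u),\varphi(v))$$
*over the maps $\varphi:V(U)\to L$ that fix $L$. An optimal map can be found in polynomial time, and an optimal packing in time polynomial in the size of $U$ and its total capacity.*

We also need a reformulation of (1).

**Lemma 1.** *A weighting $x$ is admissible if and only if there is $g:E\to\mathbb R$ with*
$$x(e)\le g(e)\le 2c(e)-x(e)\ \ (e\in E),\qquad \partial g(v)=0\ \ (v\in V\setminus T). \tag{2}$$
*If $x$ is admissible and integer, one can find in polynomial time such a $g$ with $g(e)=x(e)+2h(e)$, where $h$ is integer.*

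*Proof.* Identify all the terminals, so that (2) asks for a circulation. By Hoffman's theorem [17, Chap. 11], one exists if and only if $x(e)\le c(e)$ for all $e$ and $x(\delta^-(Y))\le(2c-x)(\delta^+(Y))$ for all vertex sets $Y$. Each $Y$ is an inner set or the complement of one, and these two cases give the two bounds in (1).

In terms of $h$, the system reads $0\le h\le c-x$ and $\partial h(v)=-\partial x(v)/2$ for inner $v$. If $x$ is integer, then $\partial x(v)\equiv x(\delta(v))\equiv0 \pmod 2$. So this is a network flow problem with integer data. □

*Proof of Theorem 1.* Let $m$ be the minimum cost of a labelling. Put $r(\bot)=-1$, $r(\top)=1$ and $r(t)=0$ for $t\in T$. Then $2D(p,q)=d(p,q)+r(p)-r(q)$. Writing $d_\varphi(e)$ for the distance between the labels of the ends of $e$, we get
$$2\operatorname{cost}(\varphi)=\sum_{e\in E}c(e)\,d_\varphi(e)+\sum_{v\in V\setminus T}b(v)\,r(\varphi(v)). \tag{3}$$

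*Step 1: every admissible $x$ has $|x|\le m$.* Let $\varphi$ be a labelling. The sets $X=\varphi^{-1}(\top)$ and $Y=\varphi^{-1}(\bot)$ are inner, and the last sum in (3) is $b(X)-b(Y)$. Distinct terminals are at distance 2, so $\sum_e x(e)d_\varphi(e)\ge2|x|$. Moreover, $d_\varphi(e)$ is at least the number of sets among $\delta(X)$ and $\delta(Y)$ that contain $e$. Hence, by (1),
$$\sum_e (c-x)(e)\,d_\varphi(e)\ge (c-x)(\delta(X))+(c-x)(\delta(Y))\ge|b(X)|+|b(Y)|.$$
Substituting both bounds into (3) gives $\operatorname{cost}(\varphi)\ge|x|$.

*Step 2: an integer weighting whose surplus pays for its violations.* For a weighting $x$, define
$$\alpha^{\pm}(x)=\max_{X\subseteq V\setminus T}\big[x(\delta(X))-2c(\delta^{\pm}(X))\big].$$
Both numbers are nonnegative (take $X=\emptyset$), and (1) says that both are zero. We construct an integer weighting $x$ that respects the capacities and satisfies
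$$2|x|-\alpha^+(x)-\alpha^-(x)\ge 2m. \tag{4}$$

Form $U$ by adding the vertices $\bot$ and $\top$ to the underlying undirected graph of $G$. Join each inner vertex $v$ to $\bot$ if $b(v)>0$, and to $\top$ if $b(v)<0$, by an edge of capacity $|b(v)|$. The total capacity at $v$ becomes $2\max\{c(\delta^+(v)),c(\delta^-(v))\}$, which is even. Let $M_\bot$ and $M_\top$ be the total capacities at the two new vertices.

We have $d(\bot,p)=1+r(p)$ and $d(\top,p)=1-r(p)$. By (3), the sum minimized in Theorem 2 is therefore $2\operatorname{cost}(\varphi)+M_\bot+M_\top$. So $U$ has an integer packing of profit $2m+M_\bot+M_\top$. By the triangle inequality, we may cut its paths at their internal vertices in $L$. The paths with both ends in $T$ then form an integer weighting $x$ in $G$ that respects the capacities. If $n_\bot$ and $n_\top$ count the paths with an end at $\bot$ and at $\top$, then
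$$2|x|+n_\bot+n_\top=2m+M_\bot+M_\top. \tag{5}$$

Let $X$ be inner. The boundary of $X\cup\{\bot\}$ in $U$ has capacity
$$c(\delta(X))+M_\bot-b(X)=M_\bot+2c(\delta^-(X)).$$
The paths of $x$ use $x(\delta(X))$ units of this boundary, and every path ending at $\bot$ uses at least one more. Hence $n_\bot\le M_\bot-\alpha^-(x)$. In the same way, $n_\top\le M_\top-\alpha^+(x)$. With (5), this proves (4).

*Step 3: removing the violations.* Suppose that $\alpha^+(x)>0$; the case of $\alpha^-$ is symmetric. On inner sets, consider
$$f(X)=2c(\delta^+(X))-x(\delta(X))=(c-x)(\delta(X))+b(X).$$
This function takes even values, and it is submodular because $x(e)\le c(e)$ for all $e$. So the intersection $X_0$ of all its minimizers is a minimizer. As $f(X_0)=-\alpha^+(x)<0$, some path $P$ with $x_P\ge1$ meets $X_0$. This path meets every minimizer and has its ends outside, so it crosses the boundary of every minimizer at least twice.

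Decrease $x_P$ by one. On each minimizer, $f$ rises by at least 2. On every other set, $f$ was already at least 2 above its minimum, and it does not fall. Thus $\alpha^+$ falls by at least 2, while $\alpha^-$ does not rise, and (4) is preserved. Repeating this, we reach an integer admissible weighting with $|x|\ge m$. Together with Step 1, this proves the min-max formula and the integrality.

*Step 4: running time.* Theorem 2 provides an optimal labelling in polynomial time. Steps 2 and 3 are polynomial when the capacities are polynomially bounded, and we reduce to this case.

Describe $x$ by one flow for each pair of terminals, and use (2) in place of (1). This linear program has polynomial size. After path decomposition, it yields an optimal weighting $x^*$ whose number $N$ of paths is polynomial. We may assume $N\ge1$. Let $x^0_P=\lfloor x^*_P\rfloor$, and apply Lemma 1 to $x^0$ to obtain $h$.

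Build $G'$ by replacing each arc $e$ with a copy of capacity $c(e)-x^0(e)-h(e)$ and a reversed copy of capacity $h(e)$. The two copies have total capacity $c(e)-x^0(e)$. The imbalance of an inner vertex $v$ is $\partial(c-x^0-2h)(v)=b(v)$. Identify the two copies of each arc. By the second form of (1), the admissible weightings of $G'$ are then exactly those $x'\ge0$ for which $x^0+x'$ is admissible in $G$. So the optimum of $G'$ is $\beta(c)-|x^0|<N$.

Now lower to $N$ every capacity of $G'$ that exceeds $N$. A labelling that pays for a lowered arc costs at least $N$, so the minimum cost, and hence the optimum, is unchanged. By the first form of (1), no new admissible weighting appears. We apply Steps 2 and 3 to this instance and add $x^0$ to the result. □

## 3 Routing with Doubled Capacities

Let $\varphi$ be an optimal labelling, and delete the arcs $(u,v)$ with $D(\varphi(u),\varphi(v))>0$. Labels are nondecreasing along the remaining arcs, so no terminal can reach another. Hence we can compute a multiterminal cut $C$ with
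$$\tau(c)\le c(C)\le\beta(c). \tag{6}$$

It remains to turn an admissible weighting into directed paths. We use the following result (see [1, Theorem 1.1], and [10] for the algorithm).

**Theorem 3 (Lomonosov, Frank [4]).** *Let $g$ be nonnegative integer capacities with $\partial g(v)=0$ at every inner vertex. Then*
$$\nu(g)=\sum_{t\in T}\ \min\{g(\delta^+(X)) : X\cap T=\{t\}\},$$
*and a maximum integer multiterminal flow can be found in polynomial time.*

**Theorem 4.** *Every digraph with integer capacities satisfies $\tau(c)\le\beta(c)\le\nu(2c)$. Moreover, one can find in polynomial time a multiterminal cut $C$ and an integer multiterminal flow of value at least $c(C)$ that respects the capacities $2c$.*

*Proof.* Take an optimal integer admissible weighting $x$ from Theorem 1, and an integer $g$ from Lemma 1. Then $0\le g\le2c$, and Theorem 3 applies to $g$. Let $X_t$ attain the minimum for the terminal $t$. Since $\partial g(X_t)=\partial g(t)$, we have
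$$2g(\delta^+(X_t))=g(\delta(X_t))+\partial g(t)\ge x(\delta(X_t))+\partial g(t).$$
Sum over $t$. The terms $\partial g(t)$ add up to zero, and a path with ends $t$ and $t'$ meets both $\delta(X_t)$ and $\delta(X_{t'})$. Thus $\nu(g)\ge|x|=\beta(c)$, and (6) completes the proof. □

Halving this flow gives a half-integer flow of value at least $c(C)/2$ within the capacities $c$. In particular, we recover the bound $\tau\le2\nu^*$ and the factor 2 for MinMTC from [14].

The capacities cannot be multiplied by less than 2. By [3, Theorem 2.5], for every $a<2$ there is a planar instance with two terminals in which even $\nu^*(ac)$ is smaller than $\tau(c)$.

The vertex version of Theorem 4 reads like Menger's theorem.

**Corollary 1.** *Let $S_1,\dots,S_k$ be disjoint vertex sets in a digraph, and consider the directed paths from one of these sets to another. If $p$ vertices are needed to meet all these paths, then there are $p$ such paths, repetitions allowed, with no vertex on more than two of them.*

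*Proof.* Replace each vertex $v$ by an arc $(v^-,v^+)$ of capacity 1. For each $i$, add a terminal $t_i$ and the arcs $(t_i,v^-)$ and $(v^+,t_i)$ for $v\in S_i$. Give these arcs and the original ones a large capacity, and apply Theorem 4. □

**Corollary 2.** *If all capacities are even, then $\tau\le2\nu$. If all capacities are at least $2q$, for an integer $q\ge1$, then $\tau\le(2+1/q)\,\nu$. In both cases, a cut and an integer flow within this ratio can be found in polynomial time.*

*Proof.* Apply Theorem 4 to $c'=\lfloor c/2\rfloor$. In the first case $c=2c'$, and in the second $2c'\le c\le(2+1/q)c'$. □

## 4 Approximation Algorithms

We now keep the capacities $c$. For $A\subseteq T$, let $\lambda(A)$ be the value of an ordinary maximum flow from $A$ to $T\setminus A$. Such a flow can be taken integer, so $\lambda(A)\le\nu(c)$. The admissible weighting serves only to choose $A$.

Let $x$ and $g$ satisfy (2), and let $X\cap T=A$. Since $g+x\le 2c$ and $g-x\ge0$, we have
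$$2c(\delta^+(X))\ge(g+x)(\delta^+(X))-(g-x)(\delta^-(X))=x(\delta(X))+\partial g(A).$$
By the max-flow min-cut theorem,
$$2\lambda(A)\ge\min_{X\cap T=A}x(\delta(X))+\partial g(A). \tag{7}$$

We therefore look for a bipartition of the terminals that separates many paths. The next fact is standard.

**Lemma 2.** *Given a proper $n$-colouring of an undirected graph with nonnegative edge weights, one can find in polynomial time a cut containing at least a fraction $2/\rho(n)$ of the total weight.*

*Proof.* Since $\rho(n)=\rho(n+1)$ for odd $n$, we may assume that $n$ is even. A uniformly random half of the colours separates two given colours with probability $n/(2n-2)=2/\rho(n)$. The method of conditional expectations makes the choice deterministic. □

On a surface, the paths can be rearranged so that few colours suffice. Uncrossing followed by colouring is also used in [5, 9], where the supply and demand edges together are assumed to form a planar graph. Here every pair of terminals is a demand, and the embedded demand graph has to be constructed.

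**Lemma 3.** *Let $G$ be embedded in a surface $\Sigma$, and let $x$ be an integer weighting. One can find in polynomial time a simple undirected graph $H$ on $T$, embedded in $\Sigma$, with nonnegative edge weights $w$ of total at least $|x|$, such that*
$$w(\delta_H(X\cap T))\le x(\delta(X))\quad\text{for all }X\subseteq V.$$

*Proof.* We maintain an undirected graph $K$ embedded in $\Sigma$, with $T\subseteq V(K)\subseteq V$, and integer capacities $w$ with three properties:

1. The total capacity at each inner vertex is even.
2. $K$ carries an integer multiterminal flow of value at least $|x|$.
3. $w(\delta_K(X\cap V(K)))\le x(\delta(X))$ for all $X\subseteq V$.

We always delete loops, and replace parallel edges by one of them carrying their total capacity. Initially, $K$ is the underlying graph of $G$ and $w$ is the load of $x$. We eliminate the inner vertices one by one, and the final graph is $H$.

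To eliminate $v$, compute a maximum integer multiterminal flow in $K$ with polynomially many distinct paths [10], and lower $w$ to its load. Cut each flow unit through $v$ into two *halves*, and mark each half with its terminal. Arrange the halves cyclically, following the order of the edges around $v$. Halves with the same edge at $v$ and the same mark are placed consecutively, and form a *block*.

If there are $2N$ halves, no mark occurs more than $N$ times. Call a mark *critical* if it occurs exactly $N$ times. Pair and remove two neighbouring halves with different marks, one of which is critical if a critical mark exists. Such neighbours exist because at least two marks are present. If two marks are critical, they are the only marks, so the pair uses both. Hence no mark occurs more than $N-1$ times afterwards, and critical marks stay critical. Continuing, we obtain a noncrossing pairing in which paired halves have different marks.

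To do this in polynomial time, keep pairing the same two blocks until one is exhausted or a new mark becomes critical. The number of such rounds is at most the number of blocks plus two.

For each pair, arriving through edges $uv$ and $u'v$, replace one unit of capacity on each of them by one unit on a new edge $uu'$. Then delete $v$. As the pairing is noncrossing, the new edges can be drawn along the old ones and through a small disc around $v$. This operation preserves parities and increases no cut. Two paired halves form a walk between distinct terminals, so the second property is preserved as well. □

Let $\chi(\Sigma)$ be the largest chromatic number of a graph embeddable in the closed surface $\Sigma$.

**Theorem 5.** *A digraph with integer capacities embedded in $\Sigma$ satisfies $\tau\le\rho(\chi(\Sigma))\,\nu$. In a planar digraph, one can find in polynomial time a multiterminal cut $C$ and an integer multiterminal flow of value at least $c(C)/3$.*

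*Proof.* Apply Lemma 3 to an optimal integer admissible weighting $x$, and colour $H$ with $\chi=\chi(\Sigma)$ colours. Lemma 2 gives $A\subseteq T$ with $w(\delta_H(A))\ge2\beta(c)/\rho(\chi)$. Add the inequalities (7) for $A$ and for $T\setminus A$. Since $\partial g(T)=0$, we obtain
$$\lambda(A)+\lambda(T\setminus A)\ge w(\delta_H(A))\ge 2\beta(c)/\rho(\chi).$$
By (6), one of these two flows has value at least $c(C)/\rho(\chi)$. In the plane, a 4-colouring can be found in polynomial time [16], and $\rho(4)=3$. □

In an arbitrary digraph, we could give each terminal its own colour. In fact, only the lonely terminals need one.

**Theorem 6.** *In a digraph with integer capacities and $k_L\ge1$ lonely terminals, one can find in polynomial time a multiterminal cut $C$ and an integer multiterminal flow of value at least $c(C)/\rho(k_L)$. In particular, $\tau\le\rho(k_L)\,\nu$.*

*Proof.* Let $T_L$ be the set of lonely terminals. Following [2], replace all the other terminals by two terminals $s$ and $s'$. Arcs that left one of them now leave $s$, and arcs that entered one of them now enter $s'$. A directed path from $s$ to $s'$ through inner vertices comes from a path between distinct terminals, since otherwise its end would be lonely. So the two instances have the same directed $T$-paths, as arc sets, and hence the same flows and cuts.

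Compute an optimal admissible $x$, together with $g$ and $C$, in the new instance. For a partition $(A,B)$ of $T_L$, let $x(A,B)$ be the weight of the paths joining $A$ to $B$. Put $z=x(\delta(s))+x(\delta(s'))$. Add the inequalities (7) for $A\cup\{s\}$ and $B\cup\{s\}$, bounding each minimum by the weight of the paths whose ends are separated. This gives
$$2\lambda(A\cup\{s\})+2\lambda(B\cup\{s\})\ge 2x(A,B)+z+\partial g(T_L)+2\,\partial g(s).$$
No arc enters $s$ and none leaves $s'$. Therefore
$$\partial g(T_L)+2\,\partial g(s)=\partial g(s)-\partial g(s')=g(\delta(s))+g(\delta(s'))\ge z,$$
and so
$$\lambda(A\cup\{s\})+\lambda(B\cup\{s\})\ge x(A,B)+z.$$

By Lemma 2, we can choose $(A,B)$ so that $x(A,B)$ is at least a fraction $2/\rho(k_L)\le1$ of the weight of the paths with both ends in $T_L$. All the other paths are counted in $z$. Hence one of the two flows has value at least $|x|/\rho(k_L)\ge c(C)/\rho(k_L)$. □

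## 5 Tightness Proof

We show that the constants of Theorems 5 and 6 are exact. Our gadget is a directed form of the classical crossing grid (see [7]).

A *valve of order $N$* joins a terminal $t$ to an inner vertex $v$. Take an $N\times N$ grid with its rows directed from west to east and its columns from south to north. Extend each row to a path from $t$ to $v$, and each column to a path from $v$ to $t$. Then replace each grid point by an arc, used by both its row and its column. All capacities are 1.

The valve is planar, with $t$ in the north-west and $v$ in the south-east. A directed path from $t$ to $v$ crosses the grid from west to east, and one from $v$ to $t$ crosses it from south to north. Two such paths share a grid point, and hence an arc.

For $n\ge2$, take the complete digraph on inner vertices $v_1,\dots,v_n$, with unit capacities. Attach a terminal $t_i$ to each $v_i$ by a valve of order $2(n-1)$. All $n$ terminals are lonely, and the digraph embeds in every surface in which $K_n$ embeds.

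In an integer flow, the valves prevent a terminal from both sending and receiving. If $a$ terminals send, every flow unit uses one of the $a(n-a)$ arcs from their vertices $v_i$ to the other vertices $v_j$. So $\nu\le\lfloor n^2/4\rfloor$.

On the other hand, assign to each arc $(v_i,v_j)$ two rows of valve $i$ and two columns of valve $j$, using each row and each column once. This gives $2n(n-1)$ directed $T$-paths with no arc on more than two of them. So $\tau\ge n(n-1)$, and
$$\frac{\tau}{\nu}\ge\frac{n(n-1)}{\lfloor n^2/4\rfloor}=\rho(n).$$

For $n=1$, take terminals $s,s',t$, unit arcs $(s,v)$ and $(v,s')$, and a valve of order 2 between $t$ and $v$. This instance is planar, and only $t$ is lonely. Any two directed $T$-paths share an arc, so $\nu=1$. The two rows and two columns extend to four directed $T$-paths with no arc on more than two, so $\tau\ge2=\rho(1)$.

Finally, $K_{\chi(\Sigma)}$ embeds in $\Sigma$, by the four colour theorem and the map colour theorem [15, 16]. Since $\rho$ is nondecreasing, Theorems 5 and 6 and these instances give:

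**Theorem 7.** *Let $\ell\ge1$. Among directed instances with integer capacities, $\nu>0$ and $k_L\le\ell$, the largest value of $\tau/\nu$ is exactly $\rho(\ell)$. Among those that also embed in a closed surface $\Sigma$, it is exactly $\rho(\min\{\ell,\chi(\Sigma)\})$. Both values are attained with unit capacities.*

With no restriction on $k_L$, the worst ratio is thus 3 in the plane, $10/3$ in the projective plane and $7/2$ on the torus. Its supremum over all digraphs is 4.

## 6 Conclusion and Open Problems

In a directed graph, the inner set inequalities define a relaxation of MaxIMTF that has an integer optimum and an exact dual. Its value lies between the minimum multiterminal cut and the maximum integer flow for doubled capacities. It also yields the exact worst ratio of cut to integer flow, for each surface and each number of lonely terminals.

Two questions remain. First, Corollary 2 and [3] place the worst ratio between 2 and 3 when every capacity is at least 2: what is its value? Second, no comparison with a cut can improve the factor 3 in planar digraphs: can MaxIMTF be approximated better there by other means?
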